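# Sparse Equilibrium Search: An Almost-Linear-Time Framework for Pursuit-Evasion Games beyond Pure Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

The state space $S$ of a graph-based pursuit-evasion game (PEG) is exponential in the number of pursuers, so an equilibrium solver can afford few passes over it. Lu et al. (2025) give a near-linear dynamic programming (DP) solver for simultaneous-move PEGs that have no exits and admit a pure-strategy Nash equilibrium. We remove the first restriction and substantially weaken the second. Our deterministic algorithm, Sparse Equilibrium Search (SES), returns an $\varepsilon$-Nash equilibrium of every PEG, with or without exits, and an exact one if a pure equilibrium exists. If optimal play randomizes at no more than $k\ge1$ distinct states along any single trajectory, SES makes $\Lambda^{O(\log(k+1))}$ passes, where $\Lambda=\log\frac{2}{\varepsilon(1-\gamma)}$ and $\gamma$ is the discount factor. These states need not be known, may be revisited without limit, and may differ between trajectories. For subpolynomial degree and inverse-polynomial $\varepsilon$ and $1-\gamma$, the running time is $|S|^{1+o(1)}$ whenever the number of such states is $|S|^{o(1)}$, even if only in expectation. Under the Strong Exponential Time Hypothesis, some degree restriction is necessary already for $k=1$.

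## 1 Introduction

In a graph-based PEG, $m$ pursuers and one evader move simultaneously on a graph with $n$ nodes, which gives $|S|=n^{m+1}$ states. The Equilibrium Policy Generalization framework of Lu et al. [1] trains policies against the equilibria of many such graphs and therefore needs a fast equilibrium oracle. Their oracle computes a table $D$ of capture times by DP, with a reported running time of $\tilde O(|S|)$. Their main result [1, Theorem 1] says that, in a no-exit game with a pure-strategy Nash equilibrium, $\gamma^D$ is the Nash value and the DP policies form an equilibrium. Subsequent work [2] shows that $D$ is always optimal in the different game where the evader sees the pursuers' move first.

For simultaneous moves, this guarantee has two limitations. First, a single state that requires randomization voids it, and this happens already for one pursuer on a 5-cycle. Second, it does not cover graphs with exits, for which [1] uses a heuristic.

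General solvers avoid both limitations but are not near-linear. Value iteration [3], the method used for simultaneous-move pursuit in [4, 5], can need on the order of $1/(1-\gamma)$ passes. Recent quasipolynomial algorithms [6, 7, 8] and OpenAI's polynomial algorithm for max-norm contractions (see [9, 10]) remove this dependence. However, they treat every state as an unknown, and we know of no near-linear bound for them. The closest near-linear results concern turn-based games with few coin-toss positions [11, 12], where those positions are listed in the input. In a PEG, whether a state requires randomization depends on the very value we want to compute. This leads to the following question:

*Can near-linear running time survive when the equilibrium must randomize at states that are not known in advance?*

We show that it can, provided that a single play meets few such states. Our contributions are as follows.

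- We give a clipped DP that accepts a guessed value for every state. Wrong guesses matter only at the states where the players randomize. With the zero guess, it reproduces the table of [1] and extends it to graphs with exits.

- We give a procedure that corrects the relevant guesses without identifying them. It adapts the labeling method of [6, 7] so that the number of passes is independent of $|S|$.

- We combine the two into SES. Our main result (Theorem 2) covers the pure case exactly and bounds the running time by the number of distinct randomizing states *per play*. To our knowledge, no near-linear bound for $\gamma$ close to $1$ was known even when the whole game has a constant, positive number of such states.

- We prove that, under the Strong Exponential Time Hypothesis (SETH), the dependence of SES on the degree is optimal up to an additive constant in the exponent.

**Table 1.** Time to compute an $\varepsilon$-Nash equilibrium for fixed $m$ and bounded degree. Here $\tilde O$ hides powers of $\log|S|$ and $\Lambda$.

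| Method | Requirement | Time |
|---|---|---|
| DP [1] | no exits, pure equilibrium | $\tilde O(\lvert S\rvert)$, exact |
| Value iteration [3] | none | $\tilde O(\lvert S\rvert/(1-\gamma))$ |
| Contraction solver (see [9, 10]) | none | $\mathrm{poly}(\lvert S\rvert,\Lambda)$ |
| **SES** | pure equilibrium | $\tilde O(\lvert S\rvert)$, exact |
| **SES** | $O(1)$ randomizing states per play | $\tilde O(\lvert S\rvert)$ |
| **SES** | $\lvert S\rvert^{o(1)}$ such states in expectation, $\Lambda=O(\log\lvert S\rvert)$ | $\lvert S\rvert^{1+o(1)}$ |

## 2 Preliminaries

Logarithms are binary, $\|\cdot\|$ is the max norm, and operations on tables are entrywise. We assume that $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$ are rationals of bit length polynomial in $\Lambda$.

### 2.1 Markov Pursuit-Evasion Game

**States and payoff.** Let $G=\langle\mathcal V,E\rangle$ be an undirected graph with $n\ge2$ nodes. Write $N[v]$ for the closed neighborhood of $v$, and let $d=\max_v|N[v]|$. At a state $s=(v^1,\dots,v^m,e)\in S=\mathcal V^m\times\mathcal V$, the pursuers choose $a\in\mathcal A(s)=N[v^1]\times\dots\times N[v^m]$. The evader simultaneously chooses $b\in\mathcal B(s)=N[e]$, and the next state is $(a,b)$.

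The input includes arbitrary termination tables $f$ and $g$. If $f(s)=1$, then $s$ is terminal with reward $r(s)=1$. If $f(s)=0$ and $g(e)=1$, it is terminal with $r(s)=-1$. No-exit games have $g\equiv0$. The pursuers receive $\gamma^tr(s_t)$ if the first terminal state occurs at time $t$, and $0$ if none occurs.

**Nash equilibrium.** A *strategy* maps finite histories to action distributions, and a *policy* is a strategy that depends only on the current state. Let $V^{\mu,\nu}(s)$ be the expected payoff from $s$. A pair of policies $(\mu,\nu)$ is an *$\varepsilon$-Nash equilibrium* if $\sup_{\mu'}V^{\mu',\nu}-\inf_{\nu'}V^{\mu,\nu'}\le\varepsilon$ at every state. It is a *Nash equilibrium* if this gap is zero.

**Bellman operators.** For a table $V\in\mathbb R^S$ and a nonterminal state $s$, let

$$T^-V(s)=\gamma\max_a\min_bV(a,b),\qquad TV(s)=\gamma\,\mathrm{val}\,[V(a,b)]_{a,b},\qquad T^+V(s)=\gamma\min_b\max_aV(a,b),$$

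where val is the mixed value of a matrix game. At a terminal state all three equal $r(s)$. We have $T^-V\le TV\le T^+V$, and each $F\in\{T^-,T,T^+\}$ satisfies

$$V\le V'+c,\quad c\ge0\quad\Longrightarrow\quad FV\le FV'+\gamma c.\tag{1}$$

By Shapley's theorem [3], the Nash value $V^*$ is the unique fixed point of $T$, and optimal strategies of the matrix games $[V^*(a,b)]$ form a Nash equilibrium.

### 2.2 Sparse Strategies

**Sparsity on every play.** A history is *consistent* with a strategy if each move of that side has positive probability under it. The *randomizing set* of the history consists of the states at which the strategy, at some point of the history, prescribes a distribution other than a point mass. The strategy is *$k$-sparse from $s$* if this set has at most $k$ elements for every consistent history starting at $s$. Define

$$L_k(s)=\sup_{\mu\ k\text{-sparse from }s}\ \inf_\nu V^{\mu,\nu}(s),\qquad U_k(s)=\inf_{\nu\ k\text{-sparse from }s}\ \sup_\mu V^{\mu,\nu}(s).$$

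The opponent is unrestricted, so $L_k\le V^*\le U_k$. We call the game *$k$-sparse* if $L_k=U_k$.

A game with a pure equilibrium is $0$-sparse, and every game is $|S|$-sparse. A game is $k$-sparse if some equilibrium randomizes at only $k$ states, however often it returns to them. It is also $k$-sparse if optimal strategies randomize at most $k$ times per play, however many states this involves overall.

**Sparsity on average.** A policy is *$\kappa$-sparse on average* if, from every initial state and against every opposing strategy, the expected size of the randomizing set of the play is at most $\kappa$.

## 3 Sparse Equilibrium Search

SES maintains a guess $x\in\mathbb R^S$. Section 3.1 turns a guess into a value table and a sign at each state. Section 3.2 turns these signs, which justify only tiny corrections, into labels that justify large ones. Section 3.3 assembles the equilibrium oracle. The proofs are in Appendix A.

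### 3.1 Clipped Dynamic Programming

Algorithms for few coin-toss positions [11, 12] fix the values, or their order, at those positions and solve the remaining deterministic game. Since we do not know which states to fix, we offer a guess at every state and confine it to the interval allowed by pure play. Let $W_x$ be the solution of

$$W=\max\{T^-W,\min\{x,T^+W\}\}=\min\{T^+W,\max\{x,T^-W\}\}.\tag{2}$$

The two expressions agree because $T^-W\le T^+W$. They define a $\gamma$-contraction by (1), so $W_x$ exists and is unique. In a no-exit game, the table of [1] satisfies $D=1+\min_a\max_bD$ at nonterminal states [2, Lemma 1]. Hence $\gamma^D$ solves (2) for $x=0$, that is, $W_0=\gamma^D$.

Algorithm 1 solves (2) by Knuth's generalization of Dijkstra's algorithm [13]. Following [14], it treats the pursuers one at a time.

> **Algorithm 1: Clipped DP**
>
> **Input:** a guess $x$.
> 1. Write (2) as a network of constant, max, min and discount gates (Appendix A.1), with $x$ and $r$ replaced by their positive parts.
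> 2. Push every constant gate into a priority queue, keyed by its value.
> 3. While the queue is nonempty, pop a gate with the largest key $t$ and give it the value $t$. For each gate that reads it and has never been pushed:
>    - push it with key $t$ if it is a max gate, or a min gate whose inputs have all been popped;
>    - push it with key $\gamma t$ if it is a discount gate.
> 4. Give all remaining gates the value $0$. Let $P$ be the resulting table.
> 5. Repeat with $-x$ and $-r$, and with max and min exchanged, to obtain $P'$.
>
> **Output:** $P-P'$.

A *sweep* at $x$ with precision $\eta$ computes a table $\hat W_x$ with $\|\hat W_x-W_x\|\le\eta$ and applies $T$ once. It returns the sign $\sigma_x(s)=+1$ if $T\hat W_x(s)\ge x(s)$, and $\sigma_x(s)=-1$ otherwise.

**Lemma 1 (Cost of a sweep).** *Algorithm 1 outputs $W_x$ in $O(md|S|\log|S|)$ operations. If $\gamma$, $\eta$ and the entries of $x$ have at most $\lambda$ bits, a sweep takes time $|S|\,d^m\,\mathrm{poly}(d,\log|S|,\lambda)$.*

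We next identify the guesses that matter. Fix $k\ge1$, and let $Q,Q'$ range over subsets of $S$ of size at most $k$. A pursuer strategy is *$Q$-admissible from $s$* if, for every consistent history from $s$, the union of $Q$ and the randomizing set has at most $k$ elements. Let $y_Q(s)$ be the supremum of $\inf_\nu V^{\mu,\nu}(s)$ over these strategies, so that $y_\emptyset=L_k$. Put

$$h_Q(x)=\max_{s\in Q}\big(y_Q(s)-x(s)\big),\qquad H_Q(x)=\max\Big\{0,\ \max_{Q'\supseteq Q}h_{Q'}(x)\Big\},$$

with $h_\emptyset=-\infty$. These quantities appear only in the analysis.

**Lemma 2 (Localization of the error).** *For every guess $x$ and every $Q$,*

$$y_Q\le W_x+H_Q(x)\qquad\text{and}\qquad y_Q\le TW_x+\gamma H_Q(x).$$

Exchanging the two sides and negating all rewards and tables interchanges the two forms of (2). Lemma 2 therefore has a mirror version for the evader.

### 3.2 Labeling with Unknown Randomizing States

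When $h_Q(x)=H_Q(x)>0$, Lemma 2 makes the sign correct at the states of $Q$ whose deficit $y_Q-x$ is almost maximal. The margin is only a $(1-\gamma)$ fraction of that deficit, so following the signs directly would be as slow as value iteration. We need to widen the margin.

A *lower target* is a pair $(Q,y)$ with $\emptyset\ne Q\subseteq S$ and $y\in\mathbb R^Q$. For such a target define

$$h(x)=\max_{s\in Q}\big(y(s)-x(s)\big),\qquad \mathrm{lag}_x(s)=h(x)-\big(y(s)-x(s)\big),$$

$$Z(x,t)=\{s\in Q:\mathrm{lag}_x(s)\le t\}.$$

The target is *reliable at $x$* if $\sigma_x=+1$ on $Z(x,\eta)$. An *upper target* is defined in the same way, with $x-y$ in place of $y-x$ and $-1$ in place of $+1$.

Algorithm 2 widens the margin from $\eta$ to $w$ for many targets at once. Its two mass vectors, mass base case, provisional labels, reweighting and final override come from the simultaneous labeling procedure of OpenAI [6], [7, Section 3]. That procedure moves a pivot until no coordinate changes, for which it allows $O(|S|)$ recursive calls. We instead run a constant number of rounds and *average* the pivots. States outside a target then cannot delay the procedure.

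> **Algorithm 2: $\mathrm{Label}(x,w,\alpha,\beta)$**
>
> **Input:** a guess $x$, a scale $w>0$, and masses $\alpha,\beta\in\mathbb R_{>0}^S$ whose product $\alpha(s)\beta(s)$ does not depend on $s$. Let $\theta=2^{-9}$, $M=2^{17}$ and $\delta=w/128$.
> 1. If $w\le\eta$, return $\sigma_x$.
> 2. If $\alpha\beta>1$, return $-1$ where $\alpha(s)>1$ and $+1$ elsewhere.
> 3. Set $u_1\gets x$. For $t=1,\dots,M$:
>    - $\ell'\gets\mathrm{Label}(u_t,2\delta,\alpha/(1-\theta),\beta)$;
>    - $\ell''\gets\mathrm{Label}(u_t,2\delta,\alpha,\beta/(1-\theta))$;
>    - $u_{t+1}\gets u_t+\delta(\ell'+\ell'')/2$, truncated to $[x-3w,\,x+3w]$.
> 4. Set $\bar u\gets\frac1M\sum_{t=1}^Mu_t$ and $\ell^0\gets\mathrm{Label}(\bar u,w/2,\alpha,\beta)$.
> 5. Set $(\alpha',\beta')\gets(\frac23\alpha,2\beta)$ where $\ell^0=+1$, and $(2\alpha,\frac23\beta)$ where $\ell^0=-1$.
> 6. Set $\ell\gets\mathrm{Label}(x,w,\alpha',\beta')$.
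> 7. Return $+1$ where $u_{M+1}>x+w$, $-1$ where $u_{M+1}<x-w$, and $\ell$ elsewhere.

We write $\alpha(Z)=\sum_{s\in Z}\alpha(s)$.

**Lemma 3 (Labeling independent of the state number).**

*(a) If a lower target is reliable at every point within distance $6w$ of $x$, and $\alpha(Z(x,12w))\le1$, then the output is $+1$ on $Z(x,w)$. The same holds for upper targets, with $\beta$ and $-1$.*

*(b) If $w\le1$, $\eta<1$ and $\alpha=\beta\equiv1/k$, the recursion makes at most $2\binom{J+B}{B}(2M+1)^B$ calls, where $J=\lceil\log(1/\eta)\rceil$ and $B=\lfloor2^{10}\ln k\rfloor+1$.*

### 3.3 Equilibrium Oracle Construction

Algorithm 3 follows the labels at decreasing scales. It doubles $k$ until the Bellman residual certifies the result, so it needs no knowledge of the sparsity.

> **Algorithm 3: Sparse Equilibrium Search**
>
> **Procedure** $\mathrm{Search}(k,\rho)$:
> - Set $\eta\gets(1-\gamma)\rho/2$ and $x\gets0$.
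> - For $w=1,\frac12,\frac14,\dots$, up to and including the first $w$ with $21kw\le\rho$, repeat $70k$ times: $x\gets x+\frac w2\,\mathrm{Label}(x,w,1/k,1/k)$.
> - Return $\hat W_x$.
>
> **Main**, with input $\varepsilon$:
> 1. Compute $W_0$. If $T^-W_0=T^+W_0$, return $W_0$ and a pure saddle point of each matrix $[W_0(a,b)]$.
> 2. For $k=1,2,4,\dots$, set $V\gets\mathrm{Search}(k,\varepsilon(1-\gamma)/16)$. As soon as $\|TV-V\|\le\varepsilon(1-\gamma)/2$, return $V$ and optimal mixed strategies of each matrix $[V(a,b)]$.

Our bounds are stated in terms of

$$R(k,\Lambda)=\Big(2+\frac{\Lambda}{\log(k+1)}\Big)^{O(\log(k+1))},$$

where the implied constant is absolute. The first guarantee assumes nothing about the game.

**Theorem 1 (Unconditional value bracket).** *For every PEG, every integer $k\ge1$ and every $\rho\in(0,1/2]$, $\mathrm{Search}(k,\rho)$ makes at most $R\big(k,\log\frac2{\rho(1-\gamma)}\big)$ sweeps and returns a table $V$ with*

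$$L_k-3\rho\le V\le U_k+3\rho .$$

In particular, $V(s)$ is accurate at every state $s$ from which both sides have nearly optimal $k$-sparse strategies, whatever happens elsewhere in the game.

**Theorem 2 (Near-optimality of SES).** *For every PEG, with or without exits, Algorithm 3 returns an $\varepsilon$-Nash equilibrium and a table within $\varepsilon$ of $V^*$. With $\Lambda=\log\frac2{\varepsilon(1-\gamma)}$, the following hold.*

*(i) It stops in line 1 if and only if a pure-strategy Nash equilibrium exists. It then returns $V^*$ and such an equilibrium exactly, in $O(md|S|\log|S|)$ operations.*

*(ii) If the game is $k$-sparse for an integer $k\ge1$, it runs in time*

$$|S|\;d^m\;\mathrm{poly}(d,\log|S|,\Lambda)\;R(k,\Lambda).$$

*(iii) If both policies of some Nash equilibrium are $\kappa$-sparse on average for an integer $\kappa\ge1$, the same bound holds with $k=O(\kappa\Lambda)$.*

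*Consequently, the time is $\tilde O(|S|)$ for fixed $k$, $d$ and $m$. It is $|S|^{1+o(1)}$ whenever $d=n^{o(1)}$, $\Lambda=O(\log|S|)$, and $k$ or $\kappa$ is $|S|^{o(1)}$.*

For no-exit games, part (i) is the guarantee of [1, Theorem 1], together with a test of its hypothesis.

## 4 Applicability and Limits

### 4.1 Sparse Games without Pure Equilibria

Sparsity is strictly weaker than the hypothesis of [1], even under the adjacency capture rule used there.

**Proposition 1 (Graphs close to trees).** *Consider a no-exit game with one pursuer on a connected graph, with capture at distance at most $1$. If at most $c$ nodes lie on cycles, the game is $c\,d^{2c}$-sparse. If the graph is a 5-cycle with arbitrary trees attached, the game has no pure-strategy Nash equilibrium.*

For example, attach a long path to a 5-cycle and let $\gamma=1-1/n$. Place the pursuer at the attachment node and the evader at the far end. The value is at least $\gamma^n\ge1/4$, but value iteration from the zero table reports $0$ for $\Omega(n)$ passes and so takes $\Omega(|S|^{3/2})$ time. The theorem of [1] does not apply, and SES takes $\tilde O(|S|)$ time.

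### 4.2 Dependence on the Degree

Part (ii) of Theorem 2 has a factor $d^m$ that part (i) avoids. One random move is enough to make such a factor necessary.

**Proposition 2 (Hardness on dense graphs).** *Assume SETH, and fix $m\ge4$ and $\xi>0$. No algorithm approximates $V^*$ within $1/n$ at all states in time $O(n^{2m-2-\xi})$, even for $1$-sparse no-exit PEGs with $m$ pursuers and $\gamma=1/2$.*

SES solves these instances in time $n^{2m+O(1)}$. Under SETH, its factor $d^m\,\mathrm{poly}(d)$ therefore cannot be lowered to $d^{m-4}$, and no hypothesis-free $\tilde O(|S|)$ oracle exists for general graphs.

## 5 Conclusion

SES extends near-linear equilibrium computation from no-exit PEGs with pure equilibria to PEGs, with or without exits, in which a play meets few distinct randomizing states. Clipping makes the other states harmless, and averaged labeling corrects the remaining guesses without locating them.

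The result has several limitations. Although SES is correct on every PEG, we do not prove an almost-linear bound for all bounded-degree games. Its dependence on $k$ is $(k+1)^{O(\log\Lambda)}$, which is not polynomial, so the solvers in [9, 10] are preferable when $k$ is close to $|S|$. The constants in Algorithm 2 are very large, and we make no claim of practical efficiency. Whether $\mathrm{poly}(k,\Lambda)$ sweeps suffice remains open.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

**The network.** Consider the operation on tables that takes the maximum, or the minimum, over the moves of one agent while the other agents stay fixed. It uses $|S|$ gates, each with at most $d$ inputs. We obtain $T^-W$ by applying the evader's minimum, then the $m$ pursuers' maxima, and then a discount gate that multiplies by $\gamma$. For $T^+W$, the minimum comes after the maxima. One more min gate and one more max gate give (2) at each nonterminal state. Terminal states and guesses are constant gates. The network has $O(md|S|)$ wires.

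**Correctness.** The map $t\mapsto\max\{t,0\}$ commutes with max, min and multiplication by $\gamma$. Hence $\max\{W_x,0\}$ solves the network of line 1. It is the only solution, because the equations for the state gates again form a $\gamma$-contraction.

Keys are nonnegative, and each key pushed in line 3 is at most the key just popped. Gates are therefore popped in nonincreasing order. Thus a pushed max gate receives the value of its largest input, and a pushed min gate that of its smallest. A min gate that is never pushed has an input of value $0$. A max or discount gate that is never pushed has only inputs of value $0$.

All equations hold, so $P=\max\{W_x,0\}$. In the same way $P'=\max\{-W_x,0\}$. In each of the two runs, every gate is pushed at most once and every wire is scanned at most once.

**Finite precision.** Round each discount gate down to a multiple of $\zeta$, the largest power of two with $\zeta\le(1-\gamma)\eta/2$. Gates are still popped in nonincreasing order, and the state equations hold up to $\zeta$. By contraction, each of $P,P'$ has error at most $\zeta/(1-\gamma)\le\eta/2$.

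Each local matrix game is a linear program with at most $d+1$ variables and one constraint for each of at most $d^m$ rows. The ellipsoid method finds optimal primal and dual solutions with a number of separation calls, and an amount of other work, polynomial in the dimension and the bit length [15, Chapter 6]. One separation call scans the rows, which gives the stated time. ∎

### A.2 Proof of Lemma 2

We first show that $y_Q\le Ty_Q$, and that at every state $s$ at least one of the following holds:

$$y_Q(s)\le T^-y_Q(s);\qquad\qquad |Q\cup\{s\}|\le k\ \text{ and }\ y_Q(s)\le y_{Q\cup\{s\}}(s).\tag{3}$$

Both claims are immediate at terminal states. Otherwise, let $\mu$ be $Q$-admissible from $s$, with first move $\pi$. After any $a$ in the support of $\pi$ and any $b$, the continuation of $\mu$ is $Q$-admissible from $(a,b)$. The evader can choose $b$ and then respond almost optimally to that continuation. Therefore

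$$\inf_\nu V^{\mu,\nu}(s)\le\gamma\min_b\sum_a\pi(a)\,y_Q(a,b)\le Ty_Q(s).$$

If $\pi$ is a point mass, the middle term is at most $T^-y_Q(s)$. If it is not, then $s$ belongs to the randomizing set of every history from $s$, so $\mu$ is $(Q\cup\{s\})$-admissible from $s$. Taking suprema over these two classes of strategies proves both claims.

Now let $c$ be the maximum of $y_{Q'}(s)-W_x(s)$ over all $Q'\supseteq Q$ and $s\in S$, attained at $(Q',s)$. Suppose that $c>H_Q(x)$, so that $c>0$. If the first alternative of (3) holds for $(Q',s)$, then (1) and (2) give

$$y_{Q'}(s)\le T^-W_x(s)+\gamma c\le W_x(s)+\gamma c.$$

If the second holds, put $Q''=Q'\cup\{s\}$. Since $s\in Q''$ and $y_{Q''}\le Ty_{Q''}\le T^+y_{Q''}$,

$$y_{Q'}(s)\le y_{Q''}(s)\le\min\{x(s)+H_Q(x),\ T^+W_x(s)+\gamma c\}\le W_x(s)+\max\{H_Q(x),\gamma c\}.$$

Both cases contradict $y_{Q'}(s)=W_x(s)+c$. Hence $y_Q\le W_x+H_Q(x)$. By (1), also $y_Q\le Ty_Q\le TW_x+\gamma H_Q(x)$. ∎

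### A.3 Proof of Lemma 3

**Termination and part (b).** A call that passes lines 1 and 2 has $2M+2$ children. The child in line 4 halves the scale and keeps the product $\alpha\beta$. Each of the other $2M+1$ children multiplies the product by at least $1/(1-\theta)>e^\theta$ and does not increase the scale. The product stays independent of the state, and the recursion is finite.

Let $C(i,j)$ be the largest number of leaves below a call with $w\le2^i\eta$ and $e^{\theta j}\alpha\beta>1$. Then $C(0,j)=C(i,0)=1$ and

$$C(i,j)\le C(i-1,j)+(2M+1)\,C(i,j-1).$$

By induction, $C(i,j)\le\binom{i+j}{j}(2M+1)^j$. The call in part (b) qualifies for $(i,j)=(J,B)$, and the number of calls is at most twice the number of leaves.

**Part (a).** We use induction on the recursion. Line 1 is correct because $Z(x,w)\subseteq Z(x,\eta)$. In line 2, a lower target has $\alpha\le1$ on $Z(x,w)$ and receives $+1$ there. An upper target has $\beta\le1$, hence $\alpha>1$, on $Z(x,w)$ and receives $-1$ there.

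Lines 3–7 are symmetric under negating guesses and labels and exchanging $\alpha$ with $\beta$. It therefore suffices to treat a lower target. Put $\Sigma=Z(x,12w)$ and $h_0=h(x)$.

Let $\|u-x\|\le3w$ and $w'\le w/2$. The ball of radius $6w'$ around $u$ lies in the ball of radius $6w$ around $x$. Moreover, $\mathrm{lag}_x\le\mathrm{lag}_u+6w$, so $Z(u,12w')\subseteq\Sigma$. The induction hypothesis thus applies to every call in lines 3 and 4 whose first mass vector is $\alpha$.

*Step 1: $h(u_t)$ never increases.* On $Z(u_t,2\delta)$ we have $\ell''=+1$, so $u_{t+1}\ge u_t$ there. Every other $s\in Q$ moves by at most $\delta$ and so satisfies

$$y(s)-u_{t+1}(s)<h(u_t)-\delta.\tag{4}$$

Hence $h(u_{t+1})\le h(u_t)\le h_0$. For $s\in Z(x,w)$,

$$u_{M+1}(s)\ge y(s)-h(u_{M+1})\ge x(s)-w+\big(h_0-h(u_{M+1})\big).$$

Line 7 therefore never overrides $s$ to $-1$. If $h(u_{M+1})<h_0-2w$, it overrides $s$ to $+1$, and we are done. From now on assume that $h(u_t)\ge h_0-2w$ for all $t\le M+1$.

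*Step 2: few rounds are light.* Call round $t$ *light* if $\alpha(Z(u_t,24\delta))\le1-\theta$. In a light round the induction hypothesis also applies to $\ell'$, so $\ell'=\ell''=+1$ on $Z(u_t,2\delta)$. Each $s$ in this set satisfies

$$u_t(s)\le y(s)-h(u_t)+2\delta\le x(s)+2w+2\delta,$$

so it rises by $\delta$ without truncation. Together with (4), this gives $h(u_{t+1})\le h(u_t)-\delta$. There are therefore at most $2w/\delta=256=\theta M$ light rounds.

*Step 3: most of the mass receives the correct provisional label.* For $s\in\Sigma$, let $\phi(s)$ be the fraction of rounds with $s\notin Z(u_t,24\delta)$. The mass of $\Sigma\setminus Z(u_t,24\delta)$ is at most $1$ in a light round and less than $\theta$ in any other round. Hence

$$\sum_{s\in\Sigma}\alpha(s)\phi(s)\le2\theta.$$

Since $h(u_t)\le h_0$ and $u_t\le x+3w$, every $s\in\Sigma$ has $\mathrm{lag}_{u_t}(s)\le15w$. The map $u\mapsto\mathrm{lag}_u(s)$ is convex, so

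$$\mathrm{lag}_{\bar u}(s)\le24\delta+15w\,\phi(s)=\tfrac3{16}w+15w\,\phi(s).$$

If $\phi(s)\le1/48$, this is at most $w/2$, and $\ell^0(s)=+1$ by induction. By Markov's inequality, the states of $\Sigma$ with $\ell^0=-1$ have mass at most $96\theta<1/4$.

*Step 4: the last call applies.* By Step 3,

$$\alpha'(\Sigma)\le\tfrac23\,\alpha(\Sigma)+\tfrac43\cdot\tfrac14\le1.$$

The induction hypothesis for line 6 gives $\ell=+1$ on $Z(x,w)$. By Step 1, line 7 keeps these labels. ∎

### A.4 Proof of Theorem 1

**Reliability.** Suppose that $h_Q(x)=H_Q(x)\ge\rho$. Then the lower target $(Q,y_Q|_Q)$ is reliable at $x$. Indeed, for $s\in Z(x,\eta)$, Lemma 2 and (1) give

$$T\hat W_x(s)-x(s)\ge y_Q(s)-x(s)-\gamma h_Q(x)-\gamma\eta\ge(1-\gamma)\rho-(1+\gamma)\eta>0.$$

The last inequality is strict, so the tie rule in the definition of $\sigma_x$ plays no role. The mirror statement for the evader therefore holds too.

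**Progress at one scale.** Fix $w$, and define

$$\Psi(x)=\max_{Q\ne\emptyset}\big(h_Q(x)+13w|Q|\big)=\max_{Q,\ s\in Q}\big(y_Q(s)-x(s)+13w|Q|\big).$$

The bonus gives priority to larger sets $Q$, which correspond to later stages of a play. We claim that one update lowers $\Psi$ by at least $w/2$ whenever $\Psi(x)\ge\rho+20kw$.

Consider a pair $(Q,s)$ whose term is at least $\Psi(x)-w$. Then $s\in Z(x,w)$ for the target $(Q,y_Q|_Q)$, and

$$h_Q(x)\ge\Psi(x)-w-13kw\ge\rho+6w.$$

Every $Q'\supsetneq Q$ satisfies

$$h_{Q'}(x)\le\Psi(x)-13w(|Q|+1)\le h_Q(x)-12w.$$

All these functions are $1$-Lipschitz in $x$. Hence $h_Q(x')=H_Q(x')\ge\rho$ whenever $\|x'-x\|\le6w$, and the target is reliable on that ball. Its total mass is $|Q|/k\le1$. By Lemma 3(a), $s$ is labeled $+1$, and the term of $(Q,s)$ falls by $w/2$. Every other term starts below $\Psi(x)-w$ and rises by at most $w/2$. This proves the claim.

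**All scales.** We show by induction that the phase with scale $w$ ends with

$$\max_Qh_Q(x)\le\rho+21kw.$$

It starts with $\max_Qh_Q(x)\le\rho+42kw$. For the first phase this holds because $x=0$ and $y_Q\le1$, and for later phases it is the induction hypothesis. So initially $\Psi\le\rho+55kw$, and within $70k$ updates $\Psi$ reaches $\rho+20kw$ or less. No update raises $\Psi$ by more than $w/2$, so by the claim it then stays at most $\rho+21kw$. Since $h_Q\le\Psi$, the induction is complete.

After the last phase, $H_\emptyset(x)\le2\rho$. Lemma 2 gives

$$L_k=y_\emptyset\le W_x+2\rho\le\hat W_x+3\rho.$$

The mirror argument, applied to the same run with upper targets, gives $\hat W_x\le U_k+3\rho$.

**Cost.** There are $O(k\log(k/\rho))$ top-level calls of Label. In Lemma 3(b), we have $J=\lceil\log\frac2{\rho(1-\gamma)}\rceil$ and $\log(k+1)\le B=O(\log(k+1))$. Since $\binom{J+B}{B}\le(e(1+J/B))^B$, the total number of calls is at most $R(k,\log\frac2{\rho(1-\gamma)})$. Apart from its children, a call makes at most one sweep and $O(|S|)$ further operations.

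All scales are powers of two and are at least $\min\{\eta/64,\rho/(42k)\}$. Every guess has norm $O(k)$, and its entries are multiples of $2^{-24}$ times the smallest scale. Every mass is $1/k$ times a product of at most $B$ fixed rationals. Guesses and masses therefore have $O(\log(k/\eta))$ bits. ∎

### A.5 Proof of Theorem 2

**Part (i).** Suppose that $(\mu,\nu)$ is a pure equilibrium. Since $\mu$ guarantees exactly $V^*$ from every state,

$$V^*(s)=\gamma\min_bV^*(\mu(s),b)\le T^-V^*(s)$$

at each nonterminal $s$. Likewise $V^*\ge T^+V^*$. Thus $T^-V^*=T^+V^*=V^*$, so $V^*$ solves (2) and the test in line 1 succeeds.

Conversely, if $T^-W_0=T^+W_0$, then (2) gives $W_0=TW_0$. Hence $W_0=V^*$, and every local game has a pure saddle point. These saddle points form a Nash equilibrium.

For $x=0$, every key in Algorithm 1 is $0$ or a power of $\gamma$, so we can compute exactly with exponents. The saddle points are read off from the gates that attain $T^-W_0$ and $T^+W_0$.

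**Correctness of line 2.** Let $\mu$ be the returned pursuer policy. Its guarantee $\inf_{\nu'}V^{\mu,\nu'}$ is the fixed point of the $\gamma$-contraction

$$T_\mu V'(s)=\gamma\min_b\sum_a\mu(s,a)V'(a,b),$$

with $T_\mu V'(s)=r(s)$ at terminal states. Since $T_\mu V=TV$, this guarantee is within $\|TV-V\|/(1-\gamma)\le\varepsilon/2$ of $V$. The same holds for the evader, and $V^*$ lies between the two guarantees.

**Termination and part (ii).** Put $\rho=\varepsilon(1-\gamma)/16$, and suppose that

$$L_k\ge V^*-\rho\qquad\text{and}\qquad U_k\le V^*+\rho.\tag{5}$$

Condition (5) persists as $k$ grows. At the first power of two that is at least $k$, Theorem 1 gives $\|V-V^*\|\le4\rho$. Then $\|TV-V\|\le8\rho$, and the algorithm stops.

Condition (5) always holds for $k=|S|$, and it holds for $k$ in a $k$-sparse game. We have $\log\frac2{\rho(1-\gamma)}=O(\Lambda)$, and $t\log(2+\Lambda/t)$ is increasing in $t$. Summing over the at most $\log k+2$ runs and applying Lemma 1 gives part (ii).

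**Part (iii).** Let $\mu^*$ be the given pursuer policy. Fix an initial state and an evader strategy, and let $X$ be the size of the randomizing set of the play. By Markov's inequality, $\Pr[X>2\kappa]\le1/2$.

Suppose that the set reaches size $2\kappa j+1$ at time $t$. For it to exceed $2\kappa(j+1)$, the play from time $t$ onward, including time $t$, must randomize at more than $2\kappa$ distinct states. Since $\mu^*$ is stationary, this has conditional probability at most $1/2$. Hence $\Pr[X>2\kappa j]\le2^{-j}$.

Take $j=\lceil\log(2/\rho)\rceil$ and $k=2\kappa j=O(\kappa\Lambda)$. Let the pursuers follow $\mu^*$ until it is about to randomize at a $(k+1)$-th distinct state, and then stay still forever. This strategy is $k$-sparse. It deviates with probability at most $2^{-j}$, and payoffs lie in $[-1,1]$, so it guarantees $V^*-\rho$. The same argument applies to the evader, which proves (5).

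**The final statement.** For fixed $k$, $R(k,\Lambda)=\Lambda^{O(1)}$. If $\log(k+1)=\xi\log|S|$ with $\xi\to0$, and $\Lambda=O(\log|S|)$, then

$$\log R(k,\Lambda)=O\big(\xi\log(2+1/\xi)\big)\log|S|=o(\log|S|).$$

Finally, $d=n^{o(1)}$ gives $d^{m+O(1)}=|S|^{o(1)}$. ∎

### A.6 Proof of Proposition 1

Let $(p,e)$ be a nonterminal state. Suppose that a node $z\notin\{p,e\}$ separates $p$ from $e$ and satisfies $\mathrm{dist}(p,z)\le\mathrm{dist}(e,z)$. Let $a^*$ be the first step of a shortest path from $p$ to $z$. We claim that $V^*(a^*,b)\ge V^*(a,b)$ for all $a\in N[p]$ and $b\in N[e]$.

A pursuer at $a^*$ can simulate an optimal virtual pursuer starting at $a$. It walks to $z$, waits there for the virtual pursuer, and copies it afterwards. Neither the virtual pursuer nor the evader reaches $z$ before the real pursuer does. Until one of them reaches $z$, they lie in different components of $G-z$, so no virtual capture occurs. If the evader reaches $z$ no later than the virtual pursuer, the real pursuer captures it. Otherwise the two pursuers coincide from then on. The real capture is therefore never later than the virtual one.

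Thus the row $a^*$ is dominant, and the local game has a pure saddle point.

Now consider the first edge of a shortest path from $p$ to $e$. If it is a bridge, its other endpoint serves as $z$. Otherwise $p$ lies on a cycle, and the edge lies in a block with at most $c$ nodes. The last node of the path in that block serves as $z$ unless $\mathrm{dist}(p,e)<2c$. So at most $c\,d^{2c}$ states lack a pure saddle point, and some equilibrium randomizes only there.

For the second statement, place both agents on the 5-cycle at distance $2$. Every move of the evader that stays on the cycle is caught by some move of the pursuer. If the evader instead steps into an attached tree, a pursuer who has stepped toward its previous node can reach that node in one more move and trap it. Hence a uniformly random first move guarantees a positive value.

Against a pure strategy, the evader knows each move in advance. It can stay on the cycle and keep distance $2$ from the cycle node nearest to the pursuer. Every pure strategy therefore guarantees only $0$. ∎

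### A.7 Proof of Proposition 2

The Orthogonal Vectors problem asks whether given vectors $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^q$ contain a pair with $\langle u_i,v_j\rangle=0$. Under SETH, it has no $O(N^{2-\xi'})$ algorithm for $q=\lceil\log^2N\rceil$ and any $\xi'>0$ [16]. We may assume that $N=p^{m-1}$ and that every $u_i$ has a nonempty support $I_i$.

**The game.** The graph has two components. The first is complete bipartite, with sides $X$ and $Y$ of size $p$. The second has nodes $1,\dots,q$, each joined to two further nodes $o$ and $z$. Thus $n=\Theta(p)$.

Index the vectors $u_i$ by $X^{m-1}$ and the vectors $v_j$ by $Y^{m-1}$. Write a state as $(\mathbf p,c,e)$, listing the first $m-1$ pursuers, the last pursuer and the evader. Define $f$ as follows.

- If $e=z$, then $f=0$.
- If $e\in\{1,\dots,q\}$, then $f=1$ in exactly two cases: $\mathbf p=i\in X^{m-1}$ with $c\in I_i$ and $e\ne c$; or $\mathbf p=j\in Y^{m-1}$ with $v_j(e)=0$.
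- For all other $e$, $f=1$ except at the *start states* $(i,o,o)$ with $i\in X^{m-1}$.

At every nonterminal state other than a start state, the evader moves to $z$ and stays there, so the value is $0$. At a start state, staying is weakly dominated for the evader.

Consequently, $2V^*(i,o,o)$ is the value of a $0/1$ matrix game with columns $1,\dots,q$. Apart from zero rows, its rows are $\mathbf 1-\mathbf e_c$ for $c\in I_i$, where $\mathbf e_c$ is a unit vector, and $\mathbf 1-v_j$ for all $j$. Each of these moves also captures an evader who stays. Both sides thus need to randomize only in the first step, and the game is $1$-sparse.

**The gap.** Let $\omega=|I_i|$. If no $v_j$ is orthogonal to $u_i$, every row has a zero in a column of $I_i$. The uniform distribution on $I_i$ then holds the value of the matrix game to at most $1-1/\omega$.

If some $v_j$ is orthogonal to $u_i$, take the row $\mathbf 1-v_j$ and the $\omega$ rows $\mathbf 1-\mathbf e_c$. Each column is zero in at most one of them, so their uniform mixture guarantees $1-1/(\omega+1)$.

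The two cases differ in $V^*$ by at least $1/(2q(q+1))$, which exceeds $2/n$ for large $N$. Building the game takes time $\tilde O(n^{m+1})=\tilde O(N^{5/3})$. An $O(n^{2m-2-\xi})$ algorithm would take time $O(N^{2-\xi/(m-1)})$ and would therefore contradict SETH. ∎
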